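\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Flow in Deep tanh Networks:\\ The Distance from Initialization on High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How far does training move a deep network from its random initialization, and could a much closer network have fit the same data? We answer these questions for networks of any fixed depth $d\ge3$ with a tanh-like activation, trained in all layers by gradient flow on the logistic loss from Xavier initialization (in the maximal-update scaling). The data are $m$ well-spread unit vectors, such as random ones in dimension proportional to $m$, with {\em arbitrary} labels $\pm1$. When $m$ is large and the width $H$ exceeds a large multiple of $m$, we prove that with high probability the flow reaches any prescribed positive training loss, and we determine the distance it has moved up to a factor $1+o(1)$. This distance is {\em independent of $H$ and of order $m^{1/(2d)}$}, whereas the linearized network has to move a distance of order $\sqrt m$. No network with the same loss is closer to the initialization by more than a constant factor, and for tanh this factor tends to $1$ with the depth.
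\end{abstract}

\section{Introduction}
\label{sec:intro}

Nagarajan and Kolter \cite{NK} observed that the distance between a trained network and its random initialization does not grow with the width $H$. They also found that it grows with label noise, and as a power of the sample size $m$. Their first open question asks why training controls this distance, and whether it can be bounded precisely and independently of $H$. Generalization bounds stated in terms of the distance \cite{DR,DG,MS} need such a result before they predict anything about the algorithm.

The answer is known in the kernel regime, where the network stays close to its linearization \cite{JGH,OS}. The scaling of \cite{NK}, in which every weight has variance $1/H$ and inputs and labels have size one, lies outside that regime however large $H$ is. It is now called the maximal-update scaling \cite{YH}, and in it even the fitting of the training data is poorly understood. General results show that {\em if} training converges then its limit is optimal, for shallow \cite{CB,PPP} and for deep \cite{CYZG} networks. Unconditional results cover one hidden layer on orthogonal inputs \cite{BPF} or in dimension at least of order $m^2$ \cite{DPB}, models in which a single hidden layer is trained \cite{CVB}, and deep linear networks \cite{CCFF}.

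We analyze the whole trajectory of a deep nonlinear network, with all layers trained from the standard initialization and with no added noise or regularization. Our results concern gradient flow run to a fixed positive loss, odd saturating activations such as tanh, and well-spread inputs whose dimension is at least proportional to $m$. They do not cover ReLU, which is the activation used in \cite{NK}. In this setting we show that the flow fits arbitrary labels, and we compute its distance from the initialization (Section~\ref{sec:flow}). We then show that this distance is within a constant factor of the smallest possible (Section~\ref{sec:closest}). To our knowledge, neither statement was known for a deep nonlinear network trained in this way outside the kernel regime.

\section{Notations}
\label{sec:notations}

We consider a network of $d\ge3$ layers with $H$ units in each hidden layer and no biases. Let $\cH_0=\R^n$ and $\cH_d=\R$. Let $\cH_1=\dots=\cH_{d-1}=\cH$ be $\R^H$ with the inner product $\ip{v}{v'}=\frac1H\sum_jv_jv'_j$. The parameters are linear maps $\cW=(W_k:\cH_{k-1}\to\cH_k)_{k\le d}$, and
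\[
f_{\cW}(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x)).
\]
Adjoints $W^*$, spectral norms $\|\cdot\|_2$, Frobenius norms $\|\cdot\|_F$ and gradients refer to these inner products, and $v\otimes v'$ is the map $x\mapsto\ip{v'}{x}v$. The initialization $\cZ=(Z_k)$ has independent $\mathcal N(0,1/H)$ entries in orthonormal bases. We write $U_k=W_k-Z_k$, and the {\em distance from initialization} is $\|U\|=(\sum_k\|U_k\|_F^2)^{1/2}$.

In orthonormal coordinates this is the usual network with the usual distance, and with activation $t\mapsto\phi(\sqrt Ht)/\sqrt H$. The rescaling keeps pre-activations of order one. It has no effect on a homogeneous activation, so for ReLU it gives the scaling of \cite{NK}.

We assume that $\phi$ is odd, nondecreasing, nonconstant and $C^2$, and that $\phi(t)$, $t\phi'(t)$ and $\phi''(t)$ are bounded. Examples are tanh, erf and arctan. For a standard normal $G$, put
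\[
\varsigma_1=1,\qquad \varsigma_{k+1}^2=\E\,\phi(\varsigma_kG)^2,\qquad p_k=\E\,\phi'(\varsigma_kG)\ \ (k<d),\qquad p_d=1,\qquad \gamma=\prod_{k=2}^{d-1}p_k .
\]
On unit vectors, define the kernel
\[
\Theta(x,x')=\ip{x}{x'}\;\E_{z\sim\mathcal N(0,I_n)}\big[\phi'(\ip zx)\,\phi'(\ip z{x'})\big],
\]
and let $\cK$ be its reproducing kernel Hilbert space.

The training loss on unit vectors $x_1,\dots,x_m$ with labels $y_i\in\{\pm1\}$ is $\cL(f)=\frac1m\sum_{i\le m}\ell(y_if(x_i))$. We assume that $\ell$ is convex, $\ell'$ is bounded and Lipschitz, $\ell'(0)<0$ and $\inf\ell=0$. The logistic loss is the main example. We also allow held-out unit vectors $x_{m+1},\dots,x_{\bar m}$, where $m\le\bar m\le2m$. They play no part in training.

\section{Problem Formulation}
\label{sec:problem}

Fix a target loss $\epsilon\in(0,\ell(0))$. A network with this loss misclassifies at most a fraction $\epsilon/\ell(0)$ of the training set. We compare two distances.

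\begin{definition}
Let $\dot\cW=-\nabla_\cW\cL(f_\cW)$ with $\cW(0)=\cZ$, and let $T$ be the first time at which the loss is at most $\epsilon$. The {\bf distance traveled} is $r_{\rm flow}=\|U(T)\|$. The {\bf distance required} is $r_{\min}=\inf\{\|U\|:\cL(f_{\cZ+U})\le\epsilon\}$.
\end{definition}

A strong form of the claim that training regularizes the distance is that $T$ is finite, that $r_{\rm flow}$ does not depend on $H$, and that $r_{\rm flow}$ is comparable to $r_{\min}$. We prove all three for the following inputs.

\begin{definition}
The inputs are {\bf $\kappa$-regular} if the $\bar m\times\bar m$ matrices $K=(\ip{x_i}{x_{i'}})$ and $\Theta=(\Theta(x_i,x_{i'}))$ satisfy $K\preceq\kappa I$ and $\Theta\succeq\kappa^{-1}I$.
\end{definition}

\begin{proposition}
\label{prop:random}
For every $a>0$ there is $\kappa=\kappa(a,\phi)$ such that $\bar m\le an$ independent uniform points on the sphere are $\kappa$-regular with probability tending to $1$ as $m\to\infty$.
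\end{proposition}

Regularity forces $m\le\kappa n$. The ratio $m/n$ may be any constant, so the data need not be linearly separable. Nothing is assumed about the labels.

\section{Distance traveled by gradient flow}
\label{sec:flow}

The answer is expressed through a flow in $\cK$ that involves neither the width nor the initialization. Put $F(w)=\gamma\|w\|^{d-1}w$ and define the {\em reference flow}
\begin{equation}
\label{eq:ref}
\frac{dw}{d\sigma}=-(\nabla\cL)(F(w)),\qquad w(0)=0 .
\end{equation}
Let $f^\star$ be the value of $F(w)$ when its loss first equals $\epsilon$. Let $B_\epsilon=\min\{\|f\|_\cK:\cL(f)\le\epsilon\}$.

\begin{proposition}
\label{prop:ref}
For $\kappa$-regular inputs, $f^\star$ exists and $B_\epsilon\le\|f^\star\|_\cK\le(d+1)B_\epsilon$. Moreover $c\sqrt m\le B_\epsilon\le C\sqrt m$, where $c,C>0$ depend only on $\phi,\ell,\kappa,\epsilon$.
\end{proposition}

\begin{theorem}
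\label{thm:main}
Fix $d,\phi,\ell,\kappa,\epsilon$ as above, and $\delta>0$. There is $M$ such that the following holds for all $m\ge M$, all $H\ge Mm$, all $\kappa$-regular inputs and all labels. Put $s^\star=(\|f^\star\|_\cK/\gamma)^{1/d}$. With probability at least $1-\delta$ over the initialization, $T$ is finite and:
\begin{enumerate}
\item[(i)] $|r_{\rm flow}-\sqrt d\,s^\star|\le\delta s^\star$, where $s^\star$ is of order $m^{1/(2d)}$ and does not depend on $H$;
\item[(ii)] $\frac1m\sum_{i\le\bar m}|f_{\cW(T)}(x_i)-f^\star(x_i)|\le\delta$;
\item[(iii)] there are unit vectors $q_k\in\cH_k$ with $\|U_k(T)-s^\star q_k\otimes q_{k-1}\|_F\le\delta s^\star$ for $2\le k\le d$.
\end{enumerate}
\end{theorem}

There is no upper limit on $H$. Part (ii) includes the held-out points, so the held-out loss is close to that of $f^\star$ and is also independent of the width. Parts (ii) and (iii) bear on the last question of \cite{NK}, which asks whether trained networks occupy only a small part of the ball around $\cZ$. Here the updates above the first layer are close to a chain of rank-one matrices, and the predictions are close to those of a function of norm about $\gamma(r_{\rm flow}/\sqrt d)^d$ in the fixed space $\cK$. Note that $\Theta$ is not the tangent kernel of the deep network at initialization.

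Up to a factor $(d+1)^{1/d}$, the distance is $\sqrt d(B_\epsilon/\gamma)^{1/d}$. This accounts for the effect of label noise, and shows why it is stronger for larger samples.

\begin{proposition}
\label{prop:noise}
Let $\ell$ be the logistic loss, let the inputs be as in Proposition~\ref{prop:random}, and let the labels be the signs of a fixed nonzero linear function. With probability tending to $1$, $B_\epsilon\le C\sqrt n$. If instead a fixed fraction $\theta\ge2\epsilon/\ell(0)$ of the labels is replaced by coin flips, then $B_\epsilon\ge c\sqrt{\theta m}$ with probability tending to $1$. Here $c$ and $C$ depend only on $\phi$ and $\epsilon$, and not on $m/n$.
\end{proposition}

\textbf{On the proof}: The proof of Theorem~\ref{thm:main}, which we defer to Appendix~\ref{app:proofs}, has three steps.

First, while the distance is bounded, the network trains like a deep linear network with biases. That system could in principle grow only its top layers, which would give a worse exponent. We rule this out by writing the Gaussian matrices in a basis in which all their entries are nonnegative. The flow preserves nonnegativity, and this forces all $d$ layers to grow together. A basis of this kind was used for linear networks in \cite{CCFF}, and goes back to free probability \cite{VDN}.

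Second, at large distances the updates behave like a balanced linear network on top of the feature map of $\Theta$. Here we use the conservation law, alignment and end-to-end dynamics of linear networks \cite{ACH,JT}, and their mirror-descent form \cite{Az}.

Both steps need the update to stay spread over the hidden units, and the third step proves this. For a logarithmic time it follows from Gaussian concentration and the exchangeability of the units. Afterwards, an unsaturated unit can barely outgrow the network as a whole, and a saturated unit grows only additively. The first step uses compactness, so we do not obtain an explicit value of $M$.

\section{Why no much closer network fits the data}
\label{sec:closest}

The next result applies to all weights, however they are found.

\begin{theorem}
\label{thm:closest}
In the setting of Theorem~\ref{thm:main}, and for $M$ large enough, with probability at least $1-\delta$,
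\[
r_{\min}\le r_{\rm flow}\le(1+\delta)\,A_d\,r_{\min},\qquad A_d=\left(\frac{(d+1)\,\kappa\,\|\phi'\|_\infty^{d-1}}{\gamma}\right)^{1/d},
\]
while the linearization of the network at $\cZ$ needs distance at least $c\sqrt m$ to reach loss $\epsilon$, where $c=c(d,\phi,\ell,\kappa,\epsilon)>0$. For $\phi=\tanh$ and fixed $\kappa$, $A_d\to1$ as $d\to\infty$.
\end{theorem}

Thus gradient flow approximately solves the nonconvex problem of finding the closest network with a given loss. The distance from the origin does not detect this. It is of order $\sqrt H$, and training changes it by a vanishing fraction.

\section{Conclusion}

For deep tanh-like networks on regular inputs, gradient flow fits any labels to a fixed accuracy while moving a width-independent distance of order $m^{1/(2d)}$, and this is within a constant factor of the minimum. Several questions remain. Does the same hold for ReLU? Our proof uses oddness to keep the features centered, and saturation to limit the growth of single units. Does it hold for SGD with a width-independent step size? Finally, the exponents measured in \cite{NK}, for ReLU networks on images, are larger than $1/(2d)$, and our results do not apply to those experiments. {\em What is the law of the distance when $m$ grows and the input dimension stays fixed?}

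\appendix

\section{Useful Lemmas}
\label{app:lemmas}

\textbf{Conventions}: It suffices to prove the theorems along an arbitrary sequence of problems with $m\to\infty$ and $H/m\to\infty$. We write $o(\cdot)$ for convergence in probability, and ``whp'' for probability tending to $1$. Positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $d,\phi,\ell,\kappa,\epsilon$. Restricting $W_1$ to the span of the inputs, we assume $n\le\bar m$. We put $\Lambda=m^{1/(10d)}$.

A {\em family} $\chi=(\chi_i)_{i\le\bar m}$ of vectors is identified with the map $\pi\mapsto\sum_i\pi_i\chi_i$ on Euclidean $\R^{\bar m}$. A family in $\cH$ has entries $\chi_{ji}$, with one row for each unit $j$. The vector of Euclidean row norms is denoted $|\chi|\in\cH$; its norm is $\|\chi\|_F$. Families are multiplied with each other entrywise, and a vector of $\cH$ is also regarded as a constant family. We often use
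\begin{equation}
\label{eq:outer}
\Big\|\sum_i\pi_i\chi_i\otimes\chi'_i\Big\|_F\le\|\chi\operatorname{diag}(\pi)\|_F\|\chi'\|_2\le\|\pi\|_\infty\|\chi\|_F\|\chi'\|_2 ,
\end{equation}
and the same bound with $\chi$ and $\chi'$ exchanged.

The forward families are $h_0=(x_i)$, $z_k=W_kh_{k-1}$, $h_k=\phi(z_k)$, and $f=z_d$. At initialization $z_k$ and $h_k$ are called $g_k$ and $h^0_k$, and we put $D_k=\phi'(g_k)$ and $\Sigma_k=(h_{k-1}^0)^*h^0_{k-1}$. Let $P_k$ be the projection onto the span of $h_k^0$. The backward families are $b_d=1$, $\tilde b_k=W_{k+1}^*b_{k+1}$ and $b_k=\phi'(z_k)\tilde b_k$. Set $y_i=0$ on held-out points, and
\[
\rho(f)_i=\frac{y_i\,\ell'(y_if_i)}{\ell'(0)\sqrt m},\qquad\hat y=\rho(0)=\frac y{\sqrt m},\qquad\Psi\pi=\sum_i\pi_i\Theta(x_i,\cdot),\qquad\vartheta=\|\Psi\hat y\|^2 .
\]
Call $\pi$ {\em flat} if $\|\pi\|_\infty\le\|\ell'\|_\infty/(|\ell'(0)|\sqrt m)$. Every $\rho(f)$ is flat. We rescale both times by $\sqrt m/|\ell'(0)|$, so that with $\rho=\rho(f)$ the two flows are
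\[
\dot U_k=\sum_i\rho_i\,b_{k,i}\otimes h_{k-1,i},\qquad\frac{dw}{d\sigma}=\Psi\rho(F(w)).
\]
Both exist for all time, the first because the loss is nonnegative and the second because its speed is bounded.

\textbf{Standard facts}: We use the following; see \cite{BLM,V}, and \cite{BM} for (F3).
\begin{enumerate}
\item[(F1)] An $L$-Lipschitz function of a standard Gaussian vector is $CL$-subgaussian about its mean or median. Also $\operatorname{Var}\Phi\le\E\|\nabla\Phi\|^2$.
\item[(F2)] A family in $\cH$ with independent, centered, $L$-subgaussian rows has spectral norm at most $CL$, whp and in expectation. Whp $\|Z_k\|_2\le3$. For $k<d$, the restriction of $Z_k$ to a fixed subspace of dimension $o(H)$ has singular values $1+o(1)$.
\item[(F3)] If $Z_k$ has been revealed adaptively on a subspace $V$, and $Z_k^*$ on $V'$, then conditionally $(I-P_{V'})Z_k(I-P_V)$ has the law it would have with an independent copy of $Z_k$.
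\item[(F4)] If $Q,Q'\succeq0$, their entrywise product satisfies $0\preceq Q\circ Q'\preceq\|Q\|_2\max_iQ'_{ii}\,I$. In particular $\|\Psi\|_2\le C$ and $1/\kappa\le\vartheta\le C$.
\end{enumerate}

\begin{lemma}
\label{lem:init}
Let $1\le k<d$.
\begin{enumerate}
\item[(a)] Whp, $\|g_k\|_2$, $\|h_k^0\|_2$, $\|D_k-p_k\|_2$ and $\|(|g_k|-C\sqrt m)_+\|$ are at most $C$.
\item[(b)] Let $Q$ be determined by $Z_1,\dots,Z_{k-1}$, with $0\preceq Q\preceq CI$ whp. Let $E$ be $D_k$ or $D_k-p_k$, and put $\Gamma_j(\pi,\pi')=\sum_{i,i'}Q_{ii'}\pi_i\pi'_{i'}E_{ji}E_{ji'}$. Whp, for all flat $\pi,\pi'$, the vector $\Gamma(\pi,\pi')\in\cH$ has entries bounded by $C$ and is within $C/\sqrt m$ of its mean given $Z_1,\dots,Z_{k-1}$, which is a constant vector.
\item[(c)] $\sup_{\|v\|_\infty\le1}\|P_{k-1}Z_k^*((D_k-p_k)v)\|_F=o(\sqrt m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the lower layers. Then $g_{k,ji}=\ip{G_j}{h^0_{k-1,i}}$ for independent standard Gaussian vectors $G_j$ in the span of $h_{k-1}^0$. By induction we may assume $\|\Sigma_k\|_2\le C$.

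(a) Let $\bar D_{k,i}$ be the conditional mean of $D_{k,ji}$. The rows of $g_k$, $h_k^0$ and $D_k-\bar D_k$ are centered, because $\phi$ is odd, and are $C$-subgaussian by (F1). So (F2) applies to them. The number $\|h^0_{k,i}\|^2$ is an average of $H$ conditionally independent bounded variables, whose mean is a Lipschitz function of $\|h^0_{k-1,i}\|$. By induction, $\E(\|h^0_{k-1,i}\|-\varsigma_k)^2\le C/H$. Since $\bar D_{k,i}$ is also a Lipschitz function of this norm and $m/H\to0$,
\begin{equation}
\label{eq:meangate}
\textstyle\sum_i(\bar D_{k,i}-p_k)^2=o(1).
\end{equation}
This gives the first three bounds. The last follows from (F1) and Markov's inequality, because $\E|g_k|_j\le C\sqrt m$.

(b) The bound on the entries is immediate. As a function of $G_j$, $\Gamma_j$ is $C/\sqrt m$-Lipschitz. By (F1) and a Chernoff bound, the claim fails for fixed $\pi,\pi'$ with probability at most $e^{-H}$. The deviation is convex in each of $\pi$ and $\pi'$, so a union bound over $4^{\bar m}$ pairs of vertices suffices.

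(c) The matrix in question is $\frac1H\sum_jv_jY_j$, where $Y_j=G_j\otimes E_j$ and $E_j$ is row $j$ of $D_k-p_k$. Its norm is at most $\sup_{\|A\|_F=1}\frac1H\sum_j|\ip A{Y_j}|$. The function $\ip A{Y_j}$ is odd in $G_j$, so it has mean zero. By (F1) and \eqref{eq:meangate},
\[
\E\ip A{Y_j}^2\le2\E\|AE_j\|^2+C\,\E\|A^*G_j\|^2\le C .
\]
By symmetrization and contraction, the expected supremum is at most $C+4(\E\|Y_1\|_F^2/H)^{1/2}\le C+Cm/\sqrt H=o(\sqrt m)$.
\end{proof}

Let $\cE$ be the event that all $\|Z_k\|_2\le3$, that (a) holds for all $k$, and that (b) holds with $k=1$, $Q=K$, $E=D_1$. In that case the mean in (b) is $\ip{\Psi\pi}{\Psi\pi'}$. The event $\cE$ is invariant under permutations of the units in each layer. Put $R=1+\|U\|$ and $\lambda=R^d/\sqrt m$. On $\cE$, induction over the layers and \eqref{eq:outer} give, for every $U$,
\begin{equation}
\label{eq:basic}
\begin{gathered}
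\|z_k-g_k\|_F+\|h_k-h^0_k\|_F+\|h_k\|_2\le CR^k,\qquad\|b_{k,i}\|+\|\tilde b_{k,i}\|\le CR^{d-k},\\
\|f\|\le CR^d,\qquad\|\rho-\hat y\|\le C\lambda,\qquad\|\nabla_\cW\ip\pi f\|\le C\|\pi\|R^{d-1}.
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:exch}
Let $Y:\cE\to\cH_k$ be $L$-Lipschitz, satisfy $\|Y\|\le L$, and commute with permutations of the units of layer $k$. Then $\Pr[\cE,\,|Y_j|>t]\le2e^{-ct^2/L^2}$.
\end{lemma}

\begin{proof}
The coordinate $Y_j$ is $L\sqrt H$-Lipschitz. Extend it to all $\cZ$ with the same constant. The entries of $\cZ$ have variance $1/H$, so the extension is $CL$-subgaussian about its median. By exchangeability, $\E[Y_j^2;\cE]\le L^2$. Hence the median is at most $3L$ in absolute value once $\Pr[\cE]\ge3/4$.
\end{proof}

Call a random vector in $\cH$ {\em tame} if it is within $o(1)$ of a vector $v$ for which $\frac1H\sum_jv_j^4$ is bounded in probability. It may depend on $\cZ$ in any way. Call a family {\em moderate} if it is within $o(\sqrt m)$, in Frobenius norm, of a family with entries bounded by $\Lambda$. A tame vector is moderate as a constant family. If $\chi$ is moderate, and $D'$ has bounded entries and bounded $\|D'-D_l\|_F$, then
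\begin{equation}
\label{eq:freeze}
\|(D'-D_l)\chi\|_F=o(\sqrt m).
\end{equation}

The next lemma describes the part of the backward signal that varies between examples. For $l\le k<d$ and $v\in\cH_k$, define the families
\[
S_{k,k}v=(D_k-p_k)v,\qquad S_{l,k}v=D_l\,(Z_{l+1}^*S_{l+1,k}v).
\]
Let $J_kv$ be the parameter vector whose block $l$ is $\sum_i\hat y_i(S_{l,k}v)_i\otimes h^0_{l-1,i}$ for $l\le k$, and zero for $l>k$. On $\cE$, both $\|(S_{l,k}v)_i\|$ and $\|J_kv\|$ are at most $C\|v\|$.

\begin{lemma}
\label{lem:diffuse}
There are random $\vartheta_k\in[0,C]$, with $\vartheta_1=\vartheta-p_1^2\|h_0\hat y\|^2$, such that for tame $v,v'$:
\begin{enumerate}
\item[(a)] $\|S_{l,k}v\|_2=o(\sqrt m)$, and $Z_l^*S_{l,k}v$ is moderate for $l\ge2$;
\item[(b)] $\ip{J_kv}{J_{k'}v'}=\mathbf 1_{k=k'}\,\vartheta_k\ip v{v'}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By truncating and rescaling $v,v'$, it suffices to prove the claims uniformly over $[-1,1]^H$, with $\log m$ in place of $\Lambda$. By (F3) we may write $Z_l=Z_lP_{l-1}+\tilde Z_l(I-P_{l-1})$, where the $\tilde Z_l$ are independent copies, independent of the forward pass $(Z_lP_{l-1})_l$.

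(a) We show by downward induction on $l$ that $\chi=S_{l,k}v$ satisfies, uniformly in $v$,
\begin{equation}
\label{eq:ind}
\|\chi\|_2+\|P_{l-1}Z_l^*\chi\|_F=o(\sqrt m).
\end{equation}
For $l=k$ this is Lemma~\ref{lem:init}(a,c). Suppose it holds for some $l\ge2$. Condition on the forward pass and on $\tilde Z_{l+1},\tilde Z_{l+2},\dots$, which fixes $\chi$. The family $\tilde\chi=\tilde Z_l^*\chi$ then has independent $\mathcal N(0,\chi^*\chi)$ rows.

Let $\Phi$ be a fixed function of families that is $C$-Lipschitz for $\|\cdot\|_F$. Then $\Phi(\tilde\chi)$ is $C\|\chi\|_2$-Lipschitz in $\tilde Z_l$. It deviates from its mean by $\delta\sqrt m$ with probability at most $2\exp(-c\delta^2Hm/\|\chi\|_2^2)$. By \eqref{eq:ind}, this permits a union bound over a $\delta$-net of pairs $(v,v')$, which has size at most $(3/\delta)^{2H}$. Passing to the net costs $C\delta\sqrt m$. Hence, uniformly,
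\begin{equation}
\label{eq:principle}
\Phi(\tilde\chi)=\E\Phi(\tilde\chi)+o(\sqrt m).
\end{equation}
We apply this to four functions:
\begin{itemize}
\item $\|P_{l-1}\tilde\chi\|_F$ and $\|P_{l-2}Z_{l-1}^*(D_{l-1}\tilde\chi)\|_F$ have mean at most $Cm/\sqrt H$, because the maps applied to each $\tilde\chi_i$ are fixed, bounded, and of rank at most $\bar m$;
\item $\|D_{l-1}\tilde\chi\|_2$ has mean at most $C\|\chi\|_2$, by (F2);
\item the distance from $\tilde\chi$ to the families with entries bounded by $\log m$ has mean $o(\sqrt m)$, because the entries have bounded variance.
\end{itemize}
All four are therefore $o(\sqrt m)$. The first, with \eqref{eq:ind}, gives $\|Z_l^*\chi-\tilde\chi\|_F=o(\sqrt m)$. The next two then give \eqref{eq:ind} for $l-1$, and the last shows that $Z_l^*\chi$ is moderate.

(b) For $0\preceq Q\preceq CI$, put $\ip\chi{\chi'}_Q=\sum_{i,i'}\hat y_i\hat y_{i'}Q_{ii'}\ip{\chi_i}{\chi'_{i'}}$. The associated seminorm is at most $C\|\chi\|_F/\sqrt m$. For $k\le k'$,
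\[
\ip{J_kv}{J_{k'}v'}=\sum_{l\le k}\ip{S_{l,k}v}{S_{l,k'}v'}_{\Sigma_l}.
\]
Let $l<k$, let $Q$ be determined by the forward pass, and take $\chi=S_{l+1,k}v\pm S_{l+1,k'}v'$. Then $\E\|D_l\tilde\chi\|_Q^2=\|\chi\|^2_{Q\circ D_l^*D_l}$, and $\|D_l\tilde\chi\|_Q$ has variance $o(1)$. By \eqref{eq:principle} and polarization, we may replace $(l,Q)$ by $(l+1,Q\circ D_l^*D_l)$ at a cost of $o(1)$.

Repeating this brings each term to level $k$, with a matrix $Q$ that is determined by $Z_1,\dots,Z_{k-1}$ and is bounded by (F4). If $k<k'$, the term is now, up to $o(1)$, a linear function of $\tilde Z_{k+1}^*S_{k+1,k'}v'$. It is $o(1)$ by \eqref{eq:principle}. If $k=k'$, it equals $\frac1H\sum_jv_jv'_j\Gamma_j(\hat y,\hat y)$ with $E=D_k-p_k$, and Lemma~\ref{lem:init}(b) applies. For $k=1$ the mean of $\Gamma_j$ is $\hat y^\top(\Theta-p_1^2K)\hat y$.
\end{proof}

Finally we construct the nonnegative basis. The {\em roots} are $\zeta_1=h_1^0\hat y$ in layer $1$, $\zeta_k=(h^0_k-p_kg_k)\hat y$ in layer $k$ for $2\le k<d$, and $\zeta_*=Z_d^*1$ in layer $d-1$. A {\em word} $\omega$ is a root followed by finitely many steps $\uparrow,\downarrow$ that stay within layers $1,\dots,d-1$. Steps do not cancel. For a step between layers $k-1$ and $k$, define
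\[
\zeta_{\omega\uparrow}=Z_k\zeta_\omega-\mathbf 1_{\omega=\omega'\downarrow}\,\zeta_{\omega'},\qquad
\zeta_{\omega\downarrow}=Z_k^*\zeta_\omega-\mathbf 1_{\omega=\omega'\uparrow}\,\zeta_{\omega'},
\]
where $\omega'$ is $\omega$ without its last step.

\begin{lemma}
\label{lem:words}
For each fixed word, $\|\zeta_\omega\|$ equals the norm of its root up to $o(1)$. The vectors of two distinct fixed words in the same layer have inner product $o(1)$.
\end{lemma}

\begin{proof}
Consider words of bounded length. A root of norm below $\delta$ has only words of norm at most a constant times $\delta$, and can be left out. So we may assume that the roots have norms in $[\delta,C]$.

Call a word {\em ascending} if it has no down step and its root is not $\zeta_*$. For $k=1,\dots,d-1$ in turn, reveal $Z_k$ on the span $V_{k-1}$ of $h^0_{k-1}$ and the ascending words of layer $k-1$. By (F2), $Z_k$ is nearly an isometry there. For $k\ge2$, the vector $P_{V_{k-1}}Z_k^*\zeta_k$ is an average of $H$ conditionally independent vectors with second moment $O(m)$. By Gaussian integration by parts, their mean is $\sum_i\hat y_i(\bar D_{k,i}-p_k)h^0_{k-1,i}$. With \eqref{eq:meangate} this gives
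\begin{equation}
\label{eq:root}
P_{V_{k-1}}Z_k^*\zeta_k=o(1).
\end{equation}
The lemma follows for ascending words.

Now reveal the other words in order of length. We claim that each is within $o(1)$ of an isotropic Gaussian vector, fresh given the past, whose norm is that of its root. Such a vector is nearly orthogonal to every known subspace of dimension $o(H)$, so the claim proves the lemma. It is true for $\zeta_*$.

At any stage, $Z_k$ is known on the span $V$ of $V_{k-1}$ and some non-ascending words, and $Z_k^*$ is known on the span $V'$ of some words. By induction these pieces are nearly orthogonal.

For an up step from a non-ascending $\omega$, we have $P_V\zeta_\omega=o(1)$. By (F3), $Z_k\zeta_\omega$ is $P_{V'}Z_k\zeta_\omega$ plus a fresh vector, up to $o(1)$. For a word $\omega''$ spanning $V'$, the definition of $\zeta_{\omega''\downarrow}$ shows that $\ip{Z_k^*\zeta_{\omega''}}{\zeta_\omega}=o(1)$ unless $\omega=\omega''{\downarrow}$; the case $\omega''=\omega{\uparrow}$ cannot occur yet. So $P_{V'}Z_k\zeta_\omega$ is the subtracted term, up to $o(1)$.

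A down step is treated in the same way, with one more term, $P_{V_{k-1}}Z_k^*\zeta_\omega$. If $\omega=\omega'{\uparrow}$ is ascending, this term is $\zeta_{\omega'}+o(1)$ by near-isometry. If $\omega$ is the root $\zeta_k$, it is $o(1)$ by \eqref{eq:root}. Otherwise it is $o(1)$ because $\zeta_\omega$ is nearly orthogonal to $Z_kV_{k-1}$.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Proofs from Section~\ref{sec:problem}}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Whp, $\|K\|_2$ is bounded in terms of $a$, and $\max_{i\ne i'}|K_{ii'}|=o(1)$ \cite{V}. Since $\phi'$ is even, its Hermite expansion gives $\Theta_{ii'}=p_1^2K_{ii'}+O(|K_{ii'}|^3)$ for $i\ne i'$. The errors in one row sum to at most $C\|K\|_2^2\max_{i\ne i'}|K_{ii'}|$. Hence $\Theta=p_1^2K+\operatorname{Var}(\phi'(G))I+o(1)$ in spectral norm. The variance is positive because $\phi$ is not linear.
\end{proof}

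\subsection{Proofs from Section~\ref{sec:flow}: the reference flow}

\begin{proof}[Proof of Proposition~\ref{prop:ref}]
Since $\|\Psi\|_2\le C$, we have $\cL(f)\ge\ell(0)-C\|f\|_\cK/\sqrt m$. This gives the lower bound on $B_\epsilon$. For the upper bound, choose $a>0$ with $\ell(a)\le\epsilon$. The values $ay_i$ have an interpolant of norm at most $a\sqrt{\kappa m}$.

For $f^\circ\in\cK$, put $\Phi=\frac\gamma{d+1}\|w\|^{d+1}-\ip w{f^\circ}$. By convexity of $\cL$,
\begin{equation}
\label{eq:mirror}
\frac{d\Phi}{d\sigma}=\ip{\Psi\rho(F(w))}{F(w)-f^\circ}\le-\frac{\sqrt m}{|\ell'(0)|}\big(\cL(F(w))-\cL(f^\circ)\big).
\end{equation}
First let $f^\circ$ attain $B_{\epsilon/4}$. Then $\Phi\ge-Cm^{1/2+1/(2d)}$, so the loss first reaches $\epsilon/2$ at a time $\bar\sigma\le Cm^{1/(2d)}$. In particular $f^\star$ exists. Next let $f^\circ$ attain $B_\epsilon$. Then $\Phi\le0$ until the loss reaches $\epsilon$, which gives $\|f^\star\|_\cK=\gamma\|w\|^d\le(d+1)B_\epsilon$.
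\end{proof}

\begin{lemma}
\label{lem:ref}
We have $\bar\sigma\asymp m^{1/(2d)}$. On $[0,\bar\sigma]$, $\|w\|\asymp\sigma$ and $\|w-\sigma\Psi\hat y\|\le C\sigma^{d+1}/\sqrt m$. The loss $\cL(F(w))$ is nonincreasing, and decreases at rate at least $c/\bar\sigma$ while it lies in $[\epsilon/2,(\epsilon+\ell(0))/2]$.
\end{lemma}

\begin{proof}
The speed is bounded, so $\|w\|\le C\sigma$ and $\|\rho(F(w))-\hat y\|\le C\sigma^d/\sqrt m$. This gives the expansion. Since $\nabla F(w)\succeq\gamma\|w\|^{d-1}I$, the loss decreases at rate at least $c\|w\|^{d-1}\|\Psi\rho\|^2/\sqrt m$.

Up to a small constant multiple of $m^{1/(2d)}$, the expansion gives $\|w\|\ge c\sigma$, we have $\|\Psi\rho\|\ge c$, and the loss stays above $\epsilon$. By that time the loss has dropped by a constant. From then on $\|F(w)\|\ge c\sqrt m$, so $\|w\|\ge cm^{1/(2d)}$. The same lower bound holds in the stated range of losses. In that range, convexity with $f^\circ$ attaining $B_{\epsilon/4}$ also gives $\epsilon/4\le\|\nabla\cL\|\,\|F(w)-f^\circ\|\le C\|\Psi\rho\|$. The rate follows.
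\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
The kernel $\Theta(x,x')-p_1^2\ip x{x'}$ is positive semidefinite. So for a unit vector $v$, the function $A\sqrt n\ip v\cdot$ has norm at most $A\sqrt n/p_1$. If $v$ defines the labels, its loss tends to $\E\ell(A|G|)$, which is below $\epsilon$ for large $A$.

Now let $S$ be the set of coin flips. If $\cL(f)\le\epsilon$, the average loss on $S$ is at most $\ell(0)/2$. By convexity, $\sum_{i\in S}y_if(x_i)\ge c|S|$. By Chebyshev's inequality, whp $\|\sum_{i\in S}y_i\Theta(x_i,\cdot)\|^2\le2\|\phi'\|_\infty^2|S|$. Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Proofs from Section~\ref{sec:flow}: the early phase}

For unit $j$ of hidden layer $k$, define the changes $\alpha_j$ and $\beta_j$ in its incoming and outgoing weights by $(U_kv)_j=\ip{\alpha_j}v$ and $(U_{k+1}^*v)_j=\ip{\beta_j}v$. Put $N_{k,j}=(\|\alpha_j\|^2+\|\beta_j\|^2)^{1/2}$. The vector $N_k\in\cH$ is a $1$-Lipschitz function of $U$, and $\|N_k\|\le R$. Also put
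\[
\tau=\int_0^tR^{d-2}dt',\qquad\bar u_k=\frac1{\bar m}\sum_i\tilde b_{k,i},\qquad\bar u_d=1,\qquad\xi_k=\int_0^t\bar u_k\,dt' .
\]

\begin{lemma}
\label{lem:spread}
There is a constant $c_0>0$ such that, with $\tau_1=c_0\log m$:
\begin{enumerate}
\item[(a)] whp, $R\le\Lambda$ and $\|(N_k-\Lambda)_+\|\le m^{-1/4}$ for all $k$ and all $\tau\le\tau_1$;
\item[(b)] at each fixed $\tau$, the vectors $|z_k-g_k|$, $\bar u_k$ and $\xi_k$ are tame.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $L$ for quantities of the form $Ce^{C\tau}$. Finitely many occur, and we choose $c_0$ so that all are at most $\Lambda^{1/2}$ for $\tau\le\tau_1$. Define a clipped backward pass by $\hat b_d=1$, $\check b_k=W_{k+1}^*\hat b_{k+1}$ and $\hat b_k=\phi'(z_k)[\check b_k]$, where $[\check b_k]$ has its entries clipped at $\pm\Lambda^{d-k}$. Let $\hat U$ solve
\[
\frac{d\hat U_k}{d\tau}=R^{2-d}\sum_i\hat y_i\,\hat b_{k,i}\otimes h_{k-1,i},\qquad\hat U(0)=0,
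\]
with the right side evaluated at $\cZ+\hat U$. On $\cE$, both flows have speed at most $CR$ in the time $\tau$. So $R\le L$ along both.

Take two pairs $(\cZ,U)$ and $(\cZ',U')$ with $\cZ,\cZ'\in\cE$ and $R'\le R\le\Lambda$. Let $\Delta=\|\cZ-\cZ'\|+\|U-U'\|$. Induction over the layers gives
\[
\|z_k-z_k'\|_F\le CR^{k-1}\Delta,\qquad\|\check b_k-\check b'_k\|_F+\|\hat b_k-\hat b_k'\|_F\le C\sqrt m\,R^{d-k-1}\Delta .
\]
In the second bound, the change of $\phi'(z_k)$ contributes at most $C\Lambda^{d-k}R^{k-1}\Delta\le C\sqrt m\Delta$. By \eqref{eq:outer}, the clipped vector field is $C$-Lipschitz in $(\cZ,U)$. By Gr\"onwall's inequality, $\hat U(\tau)$ is $L$-Lipschitz in $\cZ\in\cE$.

Along the clipped flow, Lemma~\ref{lem:exch} now applies with constant $L$ to $N_k$, to $|z_k-g_k|$, and to the average of the $\check b_{k,i}$. The same induction for a single example shows that it applies to each $\check b_{k,i}$ with constant $L\Lambda^{d-k-1}$. Hence, for each $\tau\le\tau_1$, both $\|(N_k-\Lambda)_+\|$ and the clipping error $e(\tau)=\sum_k\|\check b_k-[\check b_k]\|_F$ have expectation at most $m^{-10}$ on $\cE$.

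To compare the true flow with the clipped one, whose pre-activations we call $\hat z_k$, write
\[
b_k-\hat b_k=\phi'(z_k)(\tilde b_k-\check b_k)+\phi'(z_k)(\check b_k-[\check b_k])+(\phi'(z_k)-\phi'(\hat z_k))[\check b_k].
\]
The same estimates and $\|\rho-\hat y\|\le L/\sqrt m$ give $\|\frac d{d\tau}(U-\hat U)\|\le C\|U-\hat U\|+L(e(\tau)+m^{-1/2})$. So whp $\|U-\hat U\|\le m^{-1/3}$ on $[0,\tau_1]$.

Part (a) follows by a union bound over a grid of spacing $1/m$ in $\tau$. For (b), the clipped versions of the first two vectors have fourth moments bounded uniformly on bounded intervals of $\tau$. They differ from the true ones by at most $L(m^{-1/3}+e(\tau))$. Integrating, with $dt\le d\tau$, gives the claim for $\xi_k$.
\end{proof}

We next derive the {\em effective system}. Its unknowns are $\xi_1,\dots,\xi_{d-1}$ and $\bar U_2,\dots,\bar U_d$, all initially zero. With $\bar W_k=Z_k+\bar U_k$ and $u_d=1$, it reads
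\begin{equation}
\label{eq:eff}
\begin{gathered}
a_1=\zeta_1+\vartheta\xi_1,\qquad a_k=p_k\bar W_ka_{k-1}+\zeta_k+\vartheta_k\xi_k,\qquad u_k=p_{k+1}\bar W_{k+1}^*u_{k+1},\\
\dot\xi_k=u_k,\qquad\dot{\bar U}_k=p_k\,u_k\otimes a_{k-1}.
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:eff}
Along the true flow, put $a_k=h_k\hat y$ and $\bar U_k=\int_0^tp_k\bar u_k\otimes a_{k-1}\,dt'$. At each fixed $\tau$,
\begin{equation}
\label{eq:decomp}
U=\bar U+\textstyle\sum_kJ_k\xi_k+o(1),
\end{equation}
and \eqref{eq:eff} holds with $u_k=\bar u_k$ up to errors $o(1)$. On any bounded interval of $\tau$, \eqref{eq:decomp} holds uniformly, and the integrals of the norms of the errors in \eqref{eq:eff} are $o(1)$.
\end{lemma}

\begin{proof}
On a bounded interval of $\tau$, the radius $R$ and all the normalized errors below are bounded on $\cE$. So an error that is $o(1)$ at each $\tau$ has integral $o(1)$.

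We claim, by downward induction on $l$, that in Frobenius norm
\[
b_l=p_l\bar u_l+\sum_{l\le k<d}S_{l,k}\bar u_k+o(\sqrt m).
\]
This is trivial for $l=d$. Given it for $l+1$, Lemma~\ref{lem:diffuse}(a) and $\|U_{l+1}^*\chi\|_F\le R\|\chi\|_2$ yield
\[
\tilde b_l=p_{l+1}W_{l+1}^*\bar u_{l+1}+\sum_{l<k<d}Z_{l+1}^*S_{l+1,k}\bar u_k+o(\sqrt m).
\]
The average of a family has norm at most $\|\chi\|_2/\sqrt m$. Averaging therefore gives $\bar u_l=p_{l+1}W_{l+1}^*\bar u_{l+1}+o(1)$. Multiplying by $\phi'(z_l)$ and using \eqref{eq:freeze} proves the claim.

By \eqref{eq:outer}, we may replace $h_{l-1}$ by $h_{l-1}^0$ where it is paired with $S_{l,k}\bar u_k$. Thus $\dot U=\dot{\bar U}+\sum_kJ_k\bar u_k+o(1)$, and \eqref{eq:decomp} follows. For tame $v$, the blocks of $J_kv$ have spectral norm $o(1)$, while those of $\bar U$ have bounded nuclear norm. With Lemma~\ref{lem:diffuse}(b), this gives
\begin{equation}
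\label{eq:JU}
\|U_l-\bar U_l\|_2=o(1),\qquad\ip{J_kv}U=\vartheta_k\ip v{\xi_k}+o(1).
\end{equation}
In particular the equation for $u_k$ holds.

For the forward equations, write $h_l-h_l^0=D'_l(z_l-g_l)$, where $D'_l$ consists of difference quotients of $\phi$. Then $\|D'_l-D_l\|_F$ is bounded. Put $e_k=((D_k'-p_k)(z_k-g_k))\hat y$, so that
\[
a_k=p_kW_ka_{k-1}+(h^0_k-p_kg_k)\hat y+e_k .
\]
For tame $v$, put $I_l=\sum_i\hat y_i\ip{(S_{l,k}v)_i}{z_{l,i}-g_{l,i}}$ and $I_0=0$. By \eqref{eq:freeze}, $\ip v{e_k}=I_k+o(1)$. Substitute
\[
z_l-g_l=U_lh^0_{l-1}+U_l(h_{l-1}-h_{l-1}^0)+Z_l(h_{l-1}-h^0_{l-1})
\]
in $I_l$. The first term gives the inner product of $U_l$ with block $l$ of $J_kv$. The second gives $o(1)$, by Lemma~\ref{lem:diffuse}(a). The third gives $I_{l-1}+o(1)$, by \eqref{eq:freeze}. Hence $\ip v{e_k}=\ip{J_kv}U+o(1)$.

The entries of $e_k$ are bounded by those of $|z_k-g_k|$, so $v=e_k-\vartheta_k\xi_k$ is tame. With this choice, \eqref{eq:JU} gives $e_k=\vartheta_k\xi_k+o(1)$. This is the equation for $a_k$ when $k\ge2$. For $k=1$, use also $p_1\bar U_1a_0=p_1^2\|a_0\|^2\xi_1$ and the value of $\vartheta_1$.
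\end{proof}

The {\em limit system} is \eqref{eq:eff} in the following spaces. Layer $k<d$ has an orthonormal basis indexed by the words that end there. For $2\le k<d$, $Z_k$ is replaced by $\mathsf A_k+\mathsf B_k^*$, where the isometries $\mathsf A_k$ and $\mathsf B_k$ append $\uparrow$ and $\downarrow$. The vector $Z_d^*1$ is the basis vector of its root, and each $\zeta_k$ is a nonnegative multiple of the basis vector of its root. We take any $\vartheta>0$ and $\vartheta_k\ge0$.

\begin{lemma}
\label{lem:limit}
In the limit system, $s=\sqrt\vartheta\|\xi_1\|$ tends to infinity at the end of the interval of existence. As $s\to\infty$, there are unit vectors $q_k$, with $q_d=1$, such that $\sqrt\vartheta\xi_1=sq_1+o(s)$ and, for $k\ge2$, $\|\xi_k\|=o(s)$ and $\|\bar U_k-sq_k\otimes q_{k-1}\|_F=o(s)$.
\end{lemma}

\begin{proof}
All the data have nonnegative entries. By Picard iteration, all entries of the solution are nonnegative and nondecreasing. For $k\le d-2$ we therefore have $u_k\ge p_{k+1}\mathsf B_{k+1}u_{k+1}$ entrywise. Integrating gives $\|\xi_k\|\le Cs$ for all $k$. It also follows that $u_1\ge u_1(0)\neq0$.

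Differentiation shows that
\[
\bar W_{k+1}^*\bar W_{k+1}-\bar W_k\bar W_k^*-\vartheta_k\,\xi_k\otimes\xi_k-\xi_k\otimes\zeta_k-\zeta_k\otimes\xi_k
\]
is constant for $2\le k<d$. The same holds for $k=1$, without the second term and with $\vartheta$ in place of $\vartheta_1$. So, in spectral norm,
\begin{equation}
\label{eq:cons}
\bar W_2^*\bar W_2=\vartheta\,\xi_1\otimes\xi_1+O(1+s),\qquad\bar W_{k+1}^*\bar W_{k+1}=\bar W_k\bar W_k^*+\vartheta_k\,\xi_k\otimes\xi_k+O(1+s).
\end{equation}
Hence $s^2-O(1+s)\le\|\bar W_k\|_2^2\le C(1+s)^2$. The solution thus continues as long as $s$ is bounded, and $u_1\ge u_1(0)$ forces $s\to\infty$.

We claim that $\bar W_k=s_kq_k\otimes q_{k-1}+O(\sqrt s)$ in spectral norm, for unit vectors $q_k$ and numbers $s_k\asymp s$. This is exact for $k=d$. If it holds for $k+1$, then \eqref{eq:cons} gives $\|\bar W_k^*v\|^2=O(s)$ for unit $v\perp q_k$. So it holds for $k$, with $s_kq_{k-1}=\bar W_k^*q_k$. In the same way, $\sqrt\vartheta\xi_1=\pm sq_1+O(\sqrt s)$.

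It follows that $u_k=(\prod_{l>k}p_ls_l)(q_k+o(1))$. Since $\ip{u_1}{\xi_1}\ge0$, the sign above is $+$, and $\dot s\asymp s^{d-1}$. For $k\ge2$ we have $\|\dot\xi_k\|=O(s^{d-2})$, so $\|\xi_k\|=O(\log s)$. Now \eqref{eq:cons} gives $s_k=(1+o(1))s$. Therefore both $\dot s$ and $\|\dot{\bar U}_k\|_F=p_k\|u_k\|\|a_{k-1}\|$ equal $(1+o(1))\gamma\sqrt\vartheta s^{d-1}$. So $\|\bar U_k\|_F\le(1+o(1))s$, while $\ip{q_k}{\bar U_kq_{k-1}}=(1+o(1))s$. The last claim follows.
\end{proof}

For flat $\pi$ and $v\in\cH$, put $\cM_\pi v=\sum_i\pi_i(D_{1,i}v)\otimes x_i$. Then $\|\cM_\pi v\|_F\le C\|v\|$.

\begin{proposition}
\label{prop:align}
Fix $\delta>0$. Whp there are a time $t_0$ with $\tau(t_0)\le\tau_1/2$, a number $s_0\ge1/\delta$, and unit vectors $q_k$ with $q_d=1$, such that at $t_0$,
\[
\|U_1-\vartheta^{-1/2}s_0\cM_{\hat y}q_1\|_F\le\delta s_0,\qquad\|U_k-s_0q_k\otimes q_{k-1}\|_F\le\delta s_0\quad(k\ge2).
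\]
\end{proposition}

\begin{proof}
Realize all the problems on one probability space. Every subsequence has a further subsequence along which, almost surely, $\cE$ eventually holds and the following countably many errors tend to zero: those of Lemma~\ref{lem:words}, $\|\zeta_*\|-1$, and those of Lemma~\ref{lem:eff} on the intervals $[0,1],[0,2],\dots$. It suffices to show that the conclusion eventually holds at each such sample point. If it fails infinitely often, pass to a subsequence of failures along which $\vartheta$, the $\vartheta_k$ and the $\|\zeta_k\|$ converge.

Consider the limit system with these limits as parameters. Choose a time $t_0$ at which $s\ge2/\delta$ and the relative errors in Lemma~\ref{lem:limit} are a sufficiently small multiple of $\delta$. The vector field \eqref{eq:eff} is Lipschitz on bounded sets, uniformly in $H$. So on $[0,t_0]$, Euler's scheme with a fixed number of steps approximates it to any given accuracy, in the limit spaces and in the original ones.

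The Euler iterates are finite combinations of word vectors and their tensor products. Their coefficients are continuous functions of the parameters and of finitely many inner products of word vectors. By Lemma~\ref{lem:words}, these converge to their values in the limit system, where $\zeta_\omega$ corresponds to the basis vector of $\omega$ times the norm of its root. Approximating each $q_k$ by a finite combination of words, we see that the solution of \eqref{eq:eff} eventually stays bounded on $[0,t_0]$ and satisfies the same inequalities at $t_0$, up to an arbitrarily small error.

By Lemma~\ref{lem:eff} and Gr\"onwall's inequality, so do the true $\bar U_k$ and $\xi_k$. During this comparison, \eqref{eq:decomp} keeps $R$, and hence $\tau$, bounded. Finally, the first block of $\bar U+J_1\xi_1$ is $\cM_{\hat y}\xi_1$, and the other terms $J_k\xi_k$ in \eqref{eq:decomp} have norm at most $C\|\xi_k\|$. So the conclusion eventually holds, a contradiction.
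\end{proof}

\subsection{Proofs from Section~\ref{sec:flow}: far from the initialization}

The next lemma is deterministic. Its errors are measured by
\[
\nu=\max_k\|(N_k/R-\Lambda)_+\|,\qquad\eta=R^{-1}+\nu+m^{-1/(4d)} .
\]
From now on $u_d=1$ and $u_k=p_{k+1}U_{k+1}^*u_{k+1}$. The letter $\mu$ denotes a nonnegative vector in $\cH$ with $\|\mu\|\le C$, which may be enlarged from line to line.

\begin{lemma}
\label{lem:far}
On $\cE$, suppose $\lambda\le C$, and let $\pi,\pi'$ be flat.
\begin{enumerate}
\item[(a)] $\dot U_1=\cM_\rho u_1+O(\eta R^{d-1})$, and $\dot U_k=p_ku_k\otimes h_{k-1}\rho+O(\eta R^{d-1})$ for $k\ge2$, in Frobenius norm.
\item[(b)] $h_1\pi=\cM_\pi^*U_1+O(\eta R)$, and $h_k\pi=p_kU_kh_{k-1}\pi+O(\eta R^k)$ for $2\le k\le d$, where $h_d=f$.
\item[(c)] If $|v_j|\le N_{1,j}$ for all $j$, then $\cM_\pi^*\cM_{\pi'}v=\ip{\Psi\pi}{\Psi\pi'}v+O(\eta R)$.
\item[(d)] Fix a hidden layer $k$. Write $N_j=N_{k,j}$, $N^\circ=\sqrt m/R^{k-1}$ and $\bar s=\max_l\|U_l\|_F$. Then
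\begin{align}
\dot N_j&\le\gamma\sqrt\vartheta\,\bar s^{\,d-2}N_j+CR^{d-2}\Big[\Big(\eta+\lambda+\frac{N_j+\mu_j}{N^\circ}\Big)N_j+\mu_j\Big],\label{eq:light}\\
\dot N_j&\le CR^{d-2}(N^\circ+\mu_j).\label{eq:heavy}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
We use throughout that $\Lambda R^k/\sqrt m\le Cm^{-1/(4d)}$ for $k<d$.

(a) We claim that for $k<d$,
\begin{equation}
\label{eq:back}
\|b_k-D_ku_k\|_F+\|b_k-p_ku_k\|_2\le C\eta\sqrt m\,R^{d-k}.
\end{equation}
By downward induction, starting from $b_d=p_du_d$,
\[
\|\tilde b_k-u_k\|_F\le3\|b_{k+1}\|_F+R\|b_{k+1}-p_{k+1}u_{k+1}\|_2\le C\eta\sqrt mR^{d-k}.
\]
Since $|u_{k,j}|\le CR^{d-k-1}N_{k,j}$, the vector $u_k$ is within $C\nu R^{d-k}$ of some $u'$ with $\|u'\|_\infty\le C\Lambda R^{d-k}$. Also $\|(\phi'(z_k)-D_k)u'\|_F\le C\Lambda R^d$ and $\|(D_k-p_k)u'\|_2\le C\Lambda R^{d-k}$. This proves \eqref{eq:back}.

The claim for $\dot U_1$ follows by \eqref{eq:outer}. For $k\ge2$, the error is $\sum_i\rho_i(b_{k,i}-p_ku_k)\otimes h_{k-1,i}$. The part involving $h^0_{k-1}$ is at most $CR^{d-k}\le CR^{d-2}$. The part involving $h_{k-1}-h^0_{k-1}$ is at most $C\eta R^{d-1}$, by the spectral bound in \eqref{eq:back}.

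(b) The case $k=d$ is immediate. For $k<d$, write $z_k=g_k+U_kh_{k-1}+\chi$, where $\chi=Z_k(h_{k-1}-h^0_{k-1})$. By \eqref{eq:basic},
\[
|U_kh_{k-1}|_j\le CR^{k-1}N_j,\qquad|\chi|_j\le R^{k-1}\mu_j .
\]
Let $D'$ be either $\phi'(z_k)$ or the family of difference quotients of $\phi$ between $g_k$ and $z_k$. Put $A_j=\sum_i\pi_iD'_{ji}h_{k-1,i}$. Put $\bar A_j=p_kh_{k-1}\pi$ if $k\ge2$, and $\bar A_j=\sum_i\pi_iD_{1,ji}x_i$ if $k=1$. We claim that
\begin{equation}
\label{eq:Aj}
\|A_j-\bar A_j\|\le CR^{k-1}(R^{-1}+\varepsilon_j),\qquad\varepsilon_j=\min\{1,(N_j+\mu_j)/N^\circ\}.
\end{equation}
The left side is always at most $CR^{k-1}$. Replacing $D'$ by $D_k$ costs at most $CR^{k-1}|z_k-g_k|_j/\sqrt m$, which settles $k=1$. For $k\ge2$ there remains $\sum_i\pi_i(D_{k,ji}-p_k)h_{k-1,i}$. The part involving $h_{k-1}^0$ is at most $C\le CR^{k-2}$. The rest has mean square over $j$ at most
\[
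\|D_k-p_k\|_2^2\,\|\pi\|_\infty^2\,\|h_{k-1}-h^0_{k-1}\|_F^2\le CR^{2k-2}/m ,
\]
so it is at most $R^{k-1}\mu_j/\sqrt m$. This proves \eqref{eq:Aj}.

With difference quotients, $(h_k\pi)_j=\ip{\alpha_j}{A_j}+O(R^{k-1}\mu_j)$, and $\ip{\alpha_j}{\bar A_j}$ is coordinate $j$ of the claimed main term. It remains to note that
\begin{equation}
\label{eq:epsN}
\|\varepsilon N_k\|\le R(\Lambda\|\varepsilon\|+\nu)\le R(C\Lambda R^k/\sqrt m+\nu)\le C\eta R .
\end{equation}

(c) The map $\cM_\pi^*\cM_{\pi'}$ is multiplication by the vector $\Gamma(\pi,\pi')$ in the definition of $\cE$. Truncating $v$ at $\Lambda R$ bounds the error by $CR(\Lambda/\sqrt m+\nu)$.

(d) We have $\dot\alpha_j=\sum_i\rho_ib_{k,ji}h_{k-1,i}$ and $\dot\beta_j=\sum_i\rho_ih_{k,ji}b_{k+1,i}$. Also $\tilde b_{k,ji}=\ip{\beta_j}{b_{k+1,i}}+(Z_{k+1}^*b_{k+1})_{ji}$, and $|Z_{k+1}^*b_{k+1}|_j\le\sqrt mR^{d-k-1}\mu_j$. Therefore
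\[
N_j\dot N_j=\sum_i\rho_i\ip{\beta_j}{b_{k+1,i}}\varphi_i+O(R^{d-2}\mu_jN_j),\qquad\varphi_i=\phi(z_{k,ji})+\phi'(z_{k,ji})\ip{\alpha_j}{h_{k-1,i}} .
\]
Substitute $\ip{\alpha_j}{h_{k-1,i}}=z_{k,ji}-g_{k,ji}-\chi_{ji}$. Since $\phi(t)$ and $t\phi'(t)$ are bounded, $\|\varphi\|\le C(\sqrt m+R^{k-1}\mu_j)$ on $\cE$. Cauchy--Schwarz gives \eqref{eq:heavy}.

For \eqref{eq:light}, use difference quotients $D'$ to write instead
\[
\varphi_i=h^0_{k,ji}+D'_{ji}\chi_{ji}+(D'_{ji}+\phi'(z_{k,ji}))\ip{\alpha_j}{h_{k-1,i}} .
\]
The first two terms contribute $O(R^{d-2}\mu_jN_j)$; for the first, this follows from \eqref{eq:outer} and $\|h_k^0\|_2\le C$. In the third, replacing $b_{k+1,i}$ by $p_{k+1}u_{k+1}$ costs $C\eta R^{d-2}N_j^2$, by \eqref{eq:back}. Apply \eqref{eq:Aj} with $\pi=\rho$, and use $2\|\alpha_j\|\|\beta_j\|\le N_j^2$. What remains is at most
\[
\big(p_{k+1}\|u_{k+1}\|\,\|\bar A_j\|+CR^{d-2}(\eta+\varepsilon_j)\big)N_j^2 .
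\]
In the first layer, the definition of $\cE$ and $\|\rho-\hat y\|\le C\lambda$ give $\|\bar A_j\|\le\sqrt\vartheta+C(\lambda+\varepsilon_j)$. With \eqref{eq:epsN}, this gives $\|\cM_\rho^*U_1\|\le\sqrt\vartheta\,\bar s+C(\eta+\lambda)R$. By (b), for $k\ge2$,
\[
\|\bar A_j\|\le\sqrt\vartheta\,p_2\cdots p_k\,\bar s^{\,k-1}+C(\eta+\lambda)R^{k-1}.
\]
Finally $p_{k+1}\|u_{k+1}\|\le p_{k+1}\cdots p_d\,\bar s^{\,d-k-1}$. Multiplying these bounds gives \eqref{eq:light}. We need both inequalities only at almost every time, and $\dot N_j=0$ almost everywhere on the set where $N_j=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a small $\delta>0$. Constants do not depend on $\delta$, and $m$ is large in terms of $\delta$. It suffices to prove (i)--(iii) whp with $C\sqrt\delta$ in place of $\delta$. We work on $\cE$ and on the events of Lemma~\ref{lem:spread}(a) and Proposition~\ref{prop:align}. For $t\ge t_0$, put
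\[
s=\|U_d\|_F,\qquad\sigma(t)=\frac{s_0}{\sqrt\vartheta}+\gamma\int_{t_0}^ts^{d-1}dt' .
\]
Let $I$ be the largest interval starting at $t_0$ on which $\sigma\le\bar\sigma$ and
\begin{equation}
\label{eq:boot}
\nu\le\delta,\qquad\text{both $s$ and $R/\sqrt d$ are within a factor $2$ of $\|w(\sigma)\|$.}
\end{equation}
These conditions hold at $t_0$. Indeed, $R\le\Lambda$ and $\nu\le m^{-1/4}$ there. Lemma~\ref{lem:ref} gives $w(\sigma)=s_0q_0+o(s_0)$, where $q_0=\Psi\hat y/\sqrt\vartheta$. Lemma~\ref{lem:far}(c), applied to $v=U_2^*q_2=s_0q_1+O(\delta s_0)$, gives
\begin{equation}
\label{eq:start}
\cM_\pi^*U_1=s_0\ip{q_0}{\Psi\pi}q_1+O(\delta s_0),\qquad\|U_1\|_F=(1+O(\delta))s_0 .
\end{equation}
On $I$ we have $R\asymp s\asymp\sigma$, $\lambda\le C$ and $\eta\le C\delta$. Moreover $d\sigma\asymp R^{d-1}dt$. Hence
\begin{equation}
\label{eq:int}
\int_{t_0}^tR^{d-1}dt'\le CR,\qquad\int_{t_0}^tR^ddt'\le CR^2,\qquad d\log\sigma\asymp d\tau .
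\end{equation}
We now show that \eqref{eq:boot} holds on $I$ with room to spare.

\medskip\noindent{\em Step 1: a linear network.}
Put $X_k=U_k$ for $k\ge2$. Define $X_1:\cK\to\cH$ by $X_1(t_0)=s_0q_1\otimes q_0$ and $\dot X_1=u_1\otimes\Psi\rho$. By Lemma~\ref{lem:far}(a,c), the derivative of $\cM_\pi^*U_1-X_1\Psi\pi$ is $O(\delta R^{d-1})$ for every flat $\pi$. The derivative of $\|U_1\|_F^2-\|X_1\|_F^2$ is $2\ip{u_1}{\cM_\rho^*U_1-X_1\Psi\rho}+O(\delta R^d)$. By \eqref{eq:start} and \eqref{eq:int},
\begin{equation}
\label{eq:first}
\cM_\pi^*U_1=X_1\Psi\pi+O(\delta R),\qquad\|U_1\|_F^2=\|X_1\|_F^2+O(\delta R^2).
\end{equation}
Put $\tilde f=X_1^*u_1\in\cK$. Lemma~\ref{lem:far}(b) now gives $\sum_i\pi_i(f_i-\tilde f(x_i))=O(\delta R^d)$ for all flat $\pi$. Since $\ell'$ is bounded and Lipschitz, we obtain
\begin{equation}
\label{eq:pred}
\sum_i|f_i-\tilde f(x_i)|\le C\delta m,\qquad\|\rho-\rho(\tilde f)\|\le C\sqrt\delta .
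\end{equation}
With $a_1=X_1\Psi\rho$ and $a_k=p_kX_ka_{k-1}$, Lemma~\ref{lem:far}(a,b) also gives $\dot X_k=p_ku_k\otimes a_{k-1}+O(\delta R^{d-1})$ for $k\ge2$.

\medskip\noindent{\em Step 2: the layers stay aligned.}
The derivatives of $X_{k+1}^*X_{k+1}$ and $X_kX_k^*$ both equal $u_k\otimes a_k+a_k\otimes u_k$, up to $O(\delta R^d)$ in nuclear norm. By \eqref{eq:int} and the values at $t_0$, the two operators differ by $O(\delta s^2)$ in nuclear norm. Taking traces gives $\|X_k\|_F^2=(1+O(\delta))s^2$.

Now let the $q_k$ depend on time: put $q_d=1$, and let $q_{k-1}$ be the direction of $X_k^*q_k$. If $\|X_{k+1}(I-q_k\otimes q_k)\|_F^2=O(\delta s^2)$, then the same bound holds for $(I-q_k\otimes q_k)X_k$. By downward induction and \eqref{eq:first},
\begin{equation}
\label{eq:aligned}
\|X_k-sq_k\otimes q_{k-1}\|_F\le C\sqrt\delta\,s\quad(1\le k\le d),\qquad\|U\|=(1+O(\delta))\sqrt d\,s .
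\end{equation}

\medskip\noindent{\em Step 3: the predictor follows the reference flow.}
We have $\tilde f=\gamma X_1^*\cdots X_d^*1$. By \eqref{eq:aligned} and the product rule, $\tilde f=\gamma s^d(q_0+O(\sqrt\delta))$ and
\[
\frac{d\tilde f}{dt}=\gamma^2s^{2d-2}\big(\Psi\rho+(d-1)\ip{q_0}{\Psi\rho}q_0+O(\sqrt\delta)\big).
\]
Put $\tilde w=F^{-1}(\tilde f)=s(q_0+O(\sqrt\delta))$. Then $\nabla F(\tilde w)=\gamma s^{d-1}(I+(d-1)q_0\otimes q_0+O(\sqrt\delta))$. Together with \eqref{eq:pred}, this gives
\[
\frac{d\tilde w}{d\sigma}=\Psi\rho(F(\tilde w))+O(\sqrt\delta).
\]
On the ball of radius $C\sigma$, this vector field has Lipschitz constant $C\sigma^{d-1}/\sqrt m$, whose integral over $[0,\bar\sigma]$ is bounded. At $t_0$ we have $\|\tilde w-w(\sigma)\|\le C\delta\sigma$. Gr\"onwall's inequality gives
\begin{equation}
\label{eq:track}
\|\tilde w-w(\sigma)\|\le C\sqrt\delta\,\sigma .
\end{equation}
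So $s$ and $R/\sqrt d$ equal $(1+O(\sqrt\delta))\|w(\sigma)\|$. This improves the second condition in \eqref{eq:boot}.

\medskip\noindent{\em Step 4: the update stays spread over the units.}
Let $t_1$ be the time at which $\tau=\tau_1$. Before $t_1$ we have $\nu\le m^{-1/4}$, by Lemma~\ref{lem:spread}(a). Suppose that $t_1\in I$. By \eqref{eq:int} and $\tau(t_0)\le\tau_1/2$, we have $\sigma_1:=\sigma(t_1)\ge m^c$.

By Steps 2 and 3 and Lemma~\ref{lem:ref},
\[
\frac{\gamma\sqrt\vartheta\,\bar s^{\,d-2}}{d\log\sigma/dt}=(1+O(\sqrt\delta))\frac{\sqrt\vartheta\,\sigma}{\|w(\sigma)\|}\le1+C\sqrt\delta+C\lambda .
\]
Fix a hidden layer. Use \eqref{eq:light} when $N_j<\delta N^\circ$, and \eqref{eq:heavy} otherwise. This gives
\[
\frac{dN_j}{d\log\sigma}\le(1+C\sqrt\delta+C\lambda)N_j+C\mu_j+CN^\circ\,\mathbf 1_{N_j\ge\delta N^\circ}.
\]
Since $\int\lambda\,d\log\sigma\le C$, the linear term multiplies $N_j/\sigma$ by at most $\Pi=Cm^{C\sqrt\delta}$ over any part of $I$. Put
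\[
Y_j=\frac{N_j(t_1)}{\sigma_1}+C\int\mu_j\frac{d\sigma}{\sigma^2},
\]
where the integral is over the part of $I$ after $t_1$. By Lemma~\ref{lem:spread}(a) and Minkowski's inequality, $Y_j\le(\Lambda+\mu'_j)/\sigma_1$ with $\|\mu'\|\le C$.

Up to the first time $t'\ge t_1$ at which $N_j\ge\delta N^\circ$, we have $N_j/\sigma\le\Pi Y_j$. The threshold $N^\circ\asymp\sqrt m/\sigma^{k-1}$ is nonincreasing up to a constant factor. So after $t'$, the last forcing term is at most $CN_j(t')/\delta$. Its integral against $d\sigma/\sigma^2$ is at most $CN_j(t')/(\delta\sigma(t'))\le C\Pi Y_j/\delta$. At all times in $I$ after $t_1$, therefore,
\[
\frac{N_j}R\le\frac{C\Pi^2}{\delta\sigma_1}(\Lambda+\mu_j').
\]
For small $\delta$ the prefactor tends to zero as $m\to\infty$, because $\sigma_1\ge m^c$. Hence $\nu\le\delta/2$ on $I$.

\medskip\noindent{\em Step 5: the stopping time.}
By continuity, $I$ extends until $\sigma=\bar\sigma$. This takes a finite time, because $\dot\sigma$ is bounded below. Before $t_0$ we have $R\le\Lambda$, so the loss is $\ell(0)+o(1)$. On $I$, \eqref{eq:pred} and \eqref{eq:track} give $|\cL(f)-\cL(F(w(\sigma)))|\le C\sqrt\delta$. The reference loss at $\bar\sigma$ is $\epsilon/2$, so $T\in I$.

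By the rate in Lemma~\ref{lem:ref}, $\sigma(T)$ is within $C\sqrt\delta\,\bar\sigma$ of the time at which the reference loss is $\epsilon$. The reference flow has bounded speed, and $\bar\sigma\asymp s^\star$. So at time $T$ we have $s=(1+O(\sqrt\delta))s^\star$ and $\|\tilde f-f^\star\|_\cK\le C\sqrt{\delta m}$. Now (i) and (iii) follow from \eqref{eq:aligned}, and (ii) follows from \eqref{eq:pred} and $\|\Psi\|_2\le C$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:closest}}

\begin{proof}[Proof of Theorem~\ref{thm:closest}]
Work on $\cE$, and let $U$ be arbitrary. We have $\|z_1-g_1\|_F\le\sqrt\kappa\|U_1\|_F$, and for $2\le k\le d$,
\[
\|z_k-g_k\|_F\le C\|U_k\|_F+(3+\|U_k\|_F)\,\|\phi'\|_\infty\|z_{k-1}-g_{k-1}\|_F .
\]
With $\|g_d\|_F\le C$ and the inequality of arithmetic and geometric means, the vector of predictions satisfies
\[
\|f\|\le\sqrt\kappa\,\|\phi'\|_\infty^{d-1}(\|U\|/\sqrt d)^d+CR^{d-1}.
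\]
These predictions have an interpolant in $\cK$ of norm at most $\sqrt\kappa\|f\|$. If the loss is at most $\epsilon$, then $B_\epsilon\le\sqrt\kappa\|f\|$. Since $B_\epsilon\to\infty$, it follows that
\[
r_{\min}\ge(1-o(1))\sqrt d\,\Big(\frac{B_\epsilon}{\kappa\|\phi'\|_\infty^{d-1}}\Big)^{1/d}.
\]
By Theorem~\ref{thm:main} and Proposition~\ref{prop:ref}, $r_{\rm flow}\le(1+o(1))\sqrt d\,((d+1)B_\epsilon/\gamma)^{1/d}$. This gives the ratio, and $r_{\min}\le r_{\rm flow}$ holds by definition.

By \eqref{eq:basic} at $U=0$, the predictions of the linearized network have norm at most $C(1+\|U\|)$. Loss $\epsilon$ requires norm at least $c\sqrt m$. Finally, for tanh we have $\|\phi'\|_\infty=1$, and $\varsigma_k\to0$ because $|\tanh t|<|t|$ for $t\ne0$. So $\E\phi'(\varsigma_kG)\to1$, which gives $\gamma^{1/d}\to1$ and $A_d\to1$.
\end{proof}

\end{document}
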